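\documentclass[reqno]{amsart}
\usepackage{amssymb,mathtools,enumitem,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\AU}{\mathcal{A}}
\newcommand{\DU}{\mathcal{D}}
\newcommand{\PU}{\mathrm{P}}
\newcommand{\sd}{\mathbin{\triangle}}

\title[Exact Verification of Linear Classifiers]{The Complexity of Exact Statistical Verification of Linear Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Zhiyanov et al.\ assess a linear classifier by the probability that a random labelling of the same $n$ points can be separated with at most $m$ errors.
They compute this \emph{p}-value by an enumeration that is exponential in $m$.
We show how far the enumeration can be improved.
Already in the plane, computing the \emph{p}-value is \#P-hard and, under the Exponential Time Hypothesis, is impossible in time $2^{o(n)}$.
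We give a planar algorithm with running time $2^{O(m)} n^{O(1)}$, so its dependence on $m$ is optimal up to the constant in the exponent.
In dimension three, the degree in $n$ can still be kept independent of $m$.
From dimension four on, the same hypothesis excludes every running time $g(m)\, n^{o(m)}$.
\end{abstract}

\maketitle

\section{Introduction}
Diagnostic and prognostic rules are often linear functions of a few gene expression levels.
On a small cohort, such a rule can make few errors even when the labels carry no information.
A permutation test guards against this: one shuffles the labels and records how often the refitted classifier does as well as the original one~\cite{Ojala}.

Zhiyanov et al.~\cite{Zhiyanov} studied this test for linear classifiers, extending the error-free analysis of~\cite{Unger}.
They bounded its \emph{p}-value in the plane and described an enumeration that computes it in any dimension.
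The computation matters in their breast cancer example, where the distribution-free bound is $0.35$ and the computed value is about $0.013$.
Its cost, however, is exponential in the number of errors, which leads them to a Monte Carlo approximation.
Does this cost belong to the algorithm or to the problem?

To state the question precisely, let $S$ be a set of $n$ points in general position in $\mathbb{R}^d$.
Let $Y$ be a uniformly random $k$-element subset of $S$, and let the remaining $l = n - k \geq k$ points form the second class.
The event $\AU_{\leq m}$ holds if some half-space misclassifies at most $m$ points of each class.
The event $\AU'_{\leq m}$ holds if some half-space misclassifies at most $m$ points in total.
We denote their probabilities by $\PU_m(S)$ and $\PU'_m(S)$.
The first is the conditional \emph{p}-value of the Linear test of~\cite{Zhiyanov}, and the second is its accuracy-based variant.

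The costs listed in~\cite[Section 2.4]{Zhiyanov} multiply to $O(2^m n^{d+1})$, with the factor $2^m$ charged for listing the sets of $m$ errors.
There are $\binom{n}{m}$ such sets, so the enumeration establishes only the bound $n^{O(m+d)}$.
This leaves two possible improvements: to remove the exponential dependence on $m$, or at least to separate it from $n$, as the stated count suggests.

Closely related problems are tractable in every fixed dimension.
The best classifier for one labelling can be found in polynomial time, and the lower bounds for this task become superpolynomial only as $d$ grows~\cite{Johnson, Munteanu}.
The probability of error-free separability is also computable in polynomial time, including for coloured points that are present independently at random~\cite{Fink, Xue}.
Planar \#P-hardness is known for some metric questions about random points, such as the closest pair distance~\cite{Kamousi}.
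We know of no earlier superpolynomial lower bound for $\PU_m$ or $\PU'_m$ in a fixed dimension.

We prove, under standard complexity assumptions, that the first improvement is impossible already for $d = 2$.
The second one is possible for $\PU_m$ exactly when $d \leq 3$.
The lower bounds compare point sets whose linear classifiers differ in a few prescribed places.
An alternating sum of their \emph{p}-values counts the labellings that only these prescribed classifiers fit well, and we make such labellings encode matchings, colourings or cliques of a graph.

The general tools are standard.
They include local changes of order types~\cite{Andrzejak}, interpolation and inclusion--exclusion, cancellation by guard elements (compare~\cite[Section 2]{Dell}), and Clarkson--Shor sampling~\cite{Clarkson}.

\section{Results}
Throughout, $d$ is fixed and ETH stands for the Exponential Time Hypothesis.
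The computational model and the results we quote are stated in Section~\ref{sec:methods}.

\subsection{Planar bounds}
\begin{definition}
A \emph{cut} of a finite set $S$ is a subset $\{x \in S : f(x) < 0\}$, where $f$ is an affine function without zeros on $S$.
A cut with $k$ elements is a \emph{$k$-set}.
\end{definition}

On $k$-element sets we use the metric $\rho(A, B) = |A \setminus B| = |A \sd B| / 2$.
The next observation is contained in the proof of~\cite[Lemma 1]{Zhiyanov}.

\begin{lemma}\label{lem:balls}
The event $\AU_{\leq m}$ holds if and only if $\rho(Y, U) \leq m$ for some $k$-set $U$.
\end{lemma}

Thus, in the plane, $\PU_m(S)$ is the measure of a union of $O(n^2)$ balls.
Their centres are obtained one from another by rotating a line.
Despite this one-dimensional structure, the union is hard to measure.

\begin{theorem}\label{thm:plane}
Fix $\gamma > 0$, and consider inputs with $d = 2$, $k = l$ and $m \leq \gamma n$.
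Computing $\PU_m(S)$ is \#P-hard.
Under ETH, it cannot be done in time $2^{o(n)}$, and hence not in time $2^{o(m)} n^{O(1)}$.
\end{theorem}

In terms of $n$, checking all $\binom{n}{k}$ labellings is therefore optimal up to the constant in the exponent.
This holds even for balanced classes and an arbitrarily small error rate.
A different construction covers the accuracy-based test.

\begin{theorem}\label{thm:accuracy}
Consider inputs with $d = 2$, $k = l$ and $m = k - 3$.
Computing $\PU'_m(S)$ is \#P-hard.
Under ETH, it cannot be done in time $2^{o(n)}$.
\end{theorem}

\subsection{Multidimensional bound}
With four features, the dependence on $m$ cannot be separated from $n$.

\begin{theorem}\label{thm:high}
Fix $d \geq 4$, and consider inputs with $k = l$.
Computing $\PU_m(S)$ is \#W[1]-hard with respect to the parameter $m$.
Under ETH, it cannot be done in time $g(m)\, n^{o(m)}$ for any computable function $g$.
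\end{theorem}

In particular, under ETH no algorithm attains $O(2^m n^{d+1})$ for $d \geq 4$.

\subsection{Exact algorithms}
The next theorem shows that the dependence on $m$ in Theorems~\ref{thm:plane} and~\ref{thm:accuracy} is the right one.
It also shows that the dimension in Theorem~\ref{thm:high} cannot be lowered.

\begin{theorem}\label{thm:alg}
For all $k$ and $l$, both $\PU_m(S)$ and $\PU'_m(S)$ can be computed
\begin{enumerate}[label=E\arabic*), ref=E\arabic*]
\item\label{alg:two} in time $2^{O(m)} n^{O(1)}$, if $d = 2$;
\item\label{alg:three} for every fixed $m$, in time $O(n^c)$ with an absolute constant $c$, if $d = 3$.
\end{enumerate}
\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Dimension & Attainable time & Excluded under ETH \\
\midrule
$d = 2$ & $2^{O(m)} n^{O(1)}$ & $2^{o(m)} n^{O(1)}$ \\
$d = 3$ & $O_m(n^c)$ & --- \\
$d \geq 4$ & $n^{O(m+d)}$ & $g(m)\, n^{o(m)}$ \\
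\bottomrule
\end{tabular}
\caption{The cost of computing $\PU_m(S)$ exactly.}
\end{table}

\subsection{Approximate computation}
The sampling procedure of~\cite{Zhiyanov} reaches an additive error $\varepsilon$ with $O(\varepsilon^{-2})$ permutations.
The classical Karp--Luby estimator~\cite{Karp} makes this error relative.
Our lower bounds show that a power of $1/\varepsilon$ is unavoidable.

\begin{corollary}\label{cor:approx}
Both \emph{p}-values can be estimated within relative error $\varepsilon$, with probability at least $2/3$, in time $\varepsilon^{-2} n^{O(1)}$.
Under ETH, for $d = 2$ neither can be so estimated in time $(1/\varepsilon)^{o(1)} n^{O(1)}$, even if the error is additive.
\end{corollary}

\section{Materials and methods}\label{sec:methods}
\subsection{Hard problems}
Our algorithms are measured in arithmetic operations.
Our hard instances have rational coordinates of polynomial bit length, and hardness refers to Turing reductions.
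We use ETH~\cite{Impagliazzo} in its randomized form: for some $\delta > 0$, no bounded-error algorithm decides 3-SAT with $N$ variables in time $O(2^{\delta N})$.

For a simple graph $\Gamma$, let $|\Gamma|$ be the total number of its vertices and edges.
The time bounds below are proved by reductions from satisfiability, so they also apply to randomized algorithms.
\begin{enumerate}[label=H\arabic*), ref=H\arabic*]
\item\label{h:match}
Counting the perfect matchings of a bipartite graph $\Gamma$ is \#P-hard~\cite{Valiant}.
Under ETH, it is impossible in time $2^{o(|\Gamma|)}$~\cite[Theorem 1.3(iii)]{Dell}.
\item\label{h:ising}
The same two statements hold for computing $\mathcal{Z}(\Gamma) = \sum_\sigma 2^{b(\sigma)}$, where $\sigma$ runs over the two-colourings of the vertices and $b(\sigma)$ is the number of bichromatic edges~\cite{Jaeger, Curticapean, Brand}.
Up to an explicit nonzero factor, $\mathcal{Z}(\Gamma)$ is the value of the Tutte polynomial at $(-3, 1/2)$.
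\item\label{h:clique}
Counting the cliques of size $h$ in $\Gamma$ is \#W[1]-hard~\cite{Flum}.
Under ETH, it is impossible in time $g(h)\, |\Gamma|^{o(h)}$ for any computable $g$~\cite{Chen}.
\end{enumerate}

\subsection{Sparse graphs}
A class of graphs has \emph{bounded expansion} if and only if for every $s$ there is a constant $c_s$ with the following property~\cite[Chapters 4--5]{Nesetril}.
Whenever a member of the class contains a subdivision of a graph $H$ whose paths have at most $s$ edges, $|E(H)| \leq c_s |V(H)|$.

The \emph{Gaifman graph} of a relational structure joins two elements if they occur in a common tuple.
Consider a class of structures whose Gaifman graphs have bounded expansion.
On such a class, the tuples satisfying a fixed first-order formula can be counted in linear time~\cite{Kazana}.

\subsection{Choice of coordinates}
We place points one at a time, each in a prescribed small box of $\mathbb{R}^d$ or of a hyperplane.
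A point is placed \emph{generically} if it avoids the affine hull of every set of at most $d$ earlier points, unless this hull is the prescribed hyperplane.
There are $O(n^d)$ such hulls, and $h$ proper affine subspaces cannot cover a grid with $h + 1$ points per side.
So a grid search finds a generic point in polynomial time.
A parameter called small or large only has to satisfy polynomially many strict inequalities of bounded degree, and a value of polynomial bit length suffices.

\section{Discussion}
Fitting a linear classifier in a fixed dimension is easy, but computing its exact significance is hard already for two features.
The exponential growth reported in~\cite{Zhiyanov} is thus a property of the problem.
When very small \emph{p}-values are needed, as after a correction for many gene pairs, the relative error estimator of Corollary~\ref{cor:approx} is the natural substitute.

The lower bounds concern worst-case point sets, and the algorithms of Theorem~\ref{thm:alg} have large constants.
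We have not determined the best base of the exponential in the plane, or the dependence on $m$ for sets in general position in $\mathbb{R}^3$.
For the accuracy-based test, our hard instances have $m$ close to $n/2$.

\section{Proofs}
\begin{proof}[Proof of Lemma~\ref{lem:balls}]
A $k$-set $U$ misclassifies exactly $\rho(Y, U)$ points of each class.
Conversely, let a cut $H$ satisfy $|Y \setminus H| \leq m$ and $|H \setminus Y| \leq m$.
Perturb its defining function to be injective on $S$, and add a constant so that it cuts off a $k$-set $U$.
If $U \subseteq H$, then $|U \setminus Y| \leq m$.
Otherwise $U \supseteq H$ and $|Y \setminus U| \leq m$.
\end{proof}

All three lower bounds use the following way to create a single cut.

\begin{definition}
Let $S_0 \subset \mathbb{Q}^d$ be finite, $d \geq 2$.
A \emph{switch} is a subset $R \cup \{v\}$ of $S_0$, where $R$ is the vertex set of a $(d-1)$-simplex and the \emph{centre} $v$ lies in the relative interior of this simplex.
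Its hyperplane $\{f = 0\}$ must contain no other point of $S_0$.
We fix a sign of $f$ for which $W = \{x \in S_0 : f(x) < 0\}$ is nonempty, and put $V = W \cup \{v\}$.

The set $S_0$ is \emph{almost general} if every affinely dependent subset of at most $d + 1$ points is a switch, and every switch has a vertex $z \in R$ that lies in no other switch.
\end{definition}

\begin{lemma}\label{lem:switch}
Let $S_0$ be almost general, and declare each switch on or off.
In polynomial time, one can move its points into general position so that
\begin{enumerate}[label=(\alph*)]
\item all cuts of $S_0$ remain cuts;
\item up to complement, every new cut is $V$ or $W \cup R$ for some switch;
\item the set $V$ is a cut if and only if its switch is on.
\end{enumerate}
\end{lemma}

\begin{proof}
For each switch, move $z$ to $z + \delta h$, where $f(z + h) = 1$ if the switch is on and $f(z + h) = -1$ if it is off.
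For all small $\delta > 0$, the orientations of all $(d+1)$-tuples are nonzero and do not depend on $\delta$.
These orientations determine the cuts.
We may therefore identify the cuts by letting $\delta \to 0$, which gives (a).

Let $U$ be a new cut, defined by a function $g_\delta$ with a unit coefficient vector.
A subsequential limit $g \neq 0$ satisfies $g \leq 0$ on $U$ and $g \geq 0$ on the rest of $S_0$.
Put $F = S_0 \cap \{g = 0\}$.
If $U \cap F$ were a cut of $F$, a perturbation of $g$ would show that $U$ is a cut of $S_0$.
Hence $F$ is affinely dependent.
It lies in a hyperplane, so it contains a dependent subset of at most $d + 1$ points.
Thus $F$ is a switch, and $g$ is proportional to $f$.
The only subsets of $F$ that are not cuts of $F$ are $\{v\}$ and $R$.
This gives (b).

Suppose the switch is on.
Take an affine function $g'$ equal to $-1$ at $v$ and to $1$ on $R \setminus \{z\}$.
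For small $\eta > 0$, the function $f + \eta g'$ cuts off $V$.

Conversely, suppose $g_\delta$ cuts off $V$.
The limit $g$ is nonpositive at $v$ and nonnegative on $R$, so it vanishes on the switch.
Since $g \leq 0$ on $W$, it is a positive multiple of $f$.
The function $g_\delta$ is negative at $v$ and positive on $R \setminus \{z\}$, which forces $g_\delta(z) < 0 < g_\delta(z + \delta h)$.
In the limit, $f$ does not decrease along $h$, so the switch is on.
\end{proof}

\begin{lemma}\label{lem:critical}
Let $S_0$ be almost general with $n = 2k$.
Suppose that $|V| = k$ and $\rho(V, V') < k - 2m$ for the sets $V$, $V'$ of any two switches, equal or not.
Divide the switches into $r \geq 1$ groups.
Call a $k$-element set $Y$ \emph{critical} if
\begin{itemize}
\item $\rho(Y, U) > m$ for every $k$-set $U$ of $S_0$, and
\item every group contains a switch with $\rho(Y, V) \leq m$.
\end{itemize}
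For $J \subseteq \{1, \dots, r\}$, let $S_J$ be given by Lemma~\ref{lem:switch} with exactly the groups in $J$ on.
Then the number of critical sets equals
\[
\frac12 \binom{n}{k} \sum_{J} (-1)^{|J| + 1}\, \PU_m(S_J).
\]
\end{lemma}

\begin{proof}
Since $|W \cup R| = k - 1 + d \neq k$, the new $k$-sets of $S_J$ are the sets $V$ of the groups in $J$ and their complements.
Using Lemma~\ref{lem:balls}, we compute the contribution of one set $Y$ to $\binom{n}{k} \sum_J (-1)^{|J|+1} \PU_m(S_J)$.

If $Y$ is within distance $m$ of a $k$-set of $S_0$, the contribution is $\sum_J (-1)^{|J|+1} = 0$.
Otherwise, let $I$ consist of the groups in which some $V$ or its complement is within distance $m$ of $Y$.
The contribution is
\[
\sum_{J \cap I \neq \emptyset} (-1)^{|J|+1} = \sum_{J \cap I = \emptyset} (-1)^{|J|}.
\]
It equals $1$ if $I$ contains all groups, and $0$ otherwise.
Finally, $\rho(V, S_0 \setminus V') = k - \rho(V, V') > 2m$, so $Y$ cannot be within distance $m$ of both $V$ and $S_0 \setminus V'$.
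The contributing sets thus form two disjoint families: the critical sets and their complements.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
A \emph{schedule} is a sequence $U_0, \dots, U_T$ of nonempty subsets of a finite ground set with two properties.
First, $U_i$ is obtained from $U_{i-1}$ by replacing one element $u$ with a new element $u'$; we write this \emph{step} as $u \to u'$.
Second, an element that has left never returns.

We show that a rotating line can follow any schedule.
We then extract a generating polynomial of the schedule from \emph{p}-values, and finally encode matchings in this polynomial.

\begin{lemma}\label{lem:realize}
Take a schedule of $k$-element sets with two marked steps, and two elements $v_1$, $v_2$ that lie in none of its sets.
In polynomial time, the ground set can be placed in the plane as an almost general set such that
\begin{enumerate}[label=(\alph*)]
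\item every $U_i$ is a $k$-set;
\item there are exactly two switches: if the $j$-th marked step $u \to u'$ leads from $U_{i-1}$ to $U_i$, then $\{u, u', v_j\}$ is a switch with centre $v_j$ and $W = U_{i-1} \cap U_i$;
\item every $k$-set $U$ outside the schedule satisfies, for all $i$,
\[
\rho(U_i, U) \geq \min\bigl(\rho(U_i, U_0), \rho(U_i, U_T)\bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $p(a, b) = (a + b, ab)$ and $f_t(x_1, x_2) = x_2 - t x_1 + t^2$, so that
\[
f_t(p(a, b)) = (t - a)(t - b).
\]
An element that belongs exactly to $U_a, \dots, U_{b-1}$ gets the nominal position $p(a, b)$.
If the $j$-th marked step has number $i$, then $v_j$ gets the nominal position $p(i, i)$.
All other elements get $p(0, 0)$.
Note that $p(i, i)$ lies strictly between $p(a, i)$ and $p(i, b)$ when $a < i < b$.

Place all elements except $v_1$, $v_2$ generically near their nominal positions.
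Then place each $v_j$ generically on the segment $uu'$ of its step, also near its nominal position.
Make the displacements so small that every value of $f_t$, $0 \leq t \leq T + 1$, changes by less than $1/8$.
The nominal values of $f_{i+1/2}$ are at most $-1/4$ on $U_i$ and at least $1/4$ elsewhere.
This gives (a).

Let step $i$ be $u \to u'$, put $W = U_{i-1} \cap U_i$, and let $|t - i| \leq 1/2$.
Nominally, $f_t \leq -1/4$ on $W$.
One of $f_t(u)$, $f_t(u')$ is nonpositive and the other is nonnegative.
If the step is marked, then $f_t(v_j) \geq 0$.
All remaining values are at least $1/4$.
After the displacement, at most $k$ values are below $-1/8$ and at least $k$ are below $1/8$.
So a $k$-set of the form $\{f_t < \mathrm{const}\}$ consists of $W$ and one of $u$, $u'$, $v_j$.
The last choice is impossible because $v_j$ lies on the segment $uu'$.
Hence this $k$-set is $U_{i-1}$ or $U_i$.

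By continuity, $f_t(u) = f_t(u')$ for some such $t$, and the common value lies in $(-1/8, 1/8)$.
So exactly the points of $W$ lie below the line $uu'$.
The two marked steps share at most one element.
This gives (b) and shows that the set is almost general.

Let $\theta_i$ be the gradient of $f_{i+1/2}$.
Let $U$ be a $k$-set outside the schedule, defined by a function whose gradient $\theta$ is not parallel to $\theta_i$.
We have shown that the direction of $\theta$ is outside the arc swept from $\theta_0$ to $\theta_T$.
Thus, for $j = 0$ or $j = T$, the vector $\theta_j$ is a nonnegative combination of $\theta_i$ and $\theta$.
For $x \in U_i \setminus U_j$ and $y \in U_j \setminus U_i$, we have
\[
\langle \theta_i, y - x \rangle > 0 > \langle \theta_j, y - x \rangle.
\]
Therefore $\langle \theta, y - x \rangle < 0$, and $x \in U$ implies $y \in U$.
So $U$ either misses all of $U_i \setminus U_j$ or contains all of $U_j \setminus U_i$.
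In both cases, $\rho(U_i, U) \geq \rho(U_i, U_j)$.
\end{proof}

Now let $C_0, \dots, C_\tau$ be any schedule on a ground set $G$.
Call a subset $Y \subseteq G$, of any size, \emph{admissible} if
\[
|Y \cap C_i| \leq |Y \cap C_0| = |Y \cap C_\tau| \quad \text{for all } i.
\]
Define
\[
\Phi(\xi, \zeta) = \sum_{Y \text{ admissible}} \xi^{|C_0 \setminus Y|}\, \zeta^{|Y \setminus C_0|}.
\]

\begin{lemma}\label{lem:poly}
The polynomial $\Phi$ can be computed in polynomial time from values $\PU_m(S)$ with $d = 2$, $k = l$, $m = |G|$ and $m / \gamma \leq n = O(m)$.
\end{lemma}

\begin{proof}
Put $c = |C_0|$ and $L = \max(2m + 2, \lceil m / \gamma \rceil)$.
Take integers $2m \leq \alpha \leq 3m$ and $0 \leq \beta \leq m - 1$, and put $s = 2c - m - 1 + \alpha - \beta \geq 2$.
Add the following elements to $G$:
\begin{itemize}
\item $v_1$, $v_2$ and $w_0, \dots, w_s$;
\item four sets $A = \{a_j\}$, $B = \{b_j\}$, $A' = \{a'_j\}$, $B' = \{b'_j\}$ of size $L$;
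\item a set $I$ of size $\alpha$ and a set $O$ of size $\beta$.
\end{itemize}
Start from $U_0 = C_0 \cup \{w_0\} \cup B \cup A' \cup I$ and perform these steps in order:
\begin{enumerate}
\item $b_L \to a_L, \dots, b_1 \to a_1$;
\item the marked step $w_0 \to w_1$;
\item the steps of $C_0, \dots, C_\tau$;
\item the marked step $w_1 \to w_2$, followed by $w_2 \to w_3, \dots, w_{s-1} \to w_s$;
\item $a'_1 \to b'_1, \dots, a'_L \to b'_L$.
\end{enumerate}
Here $k = c + 1 + 2L + \alpha$, and the choice of $s$ gives $n = 2k$.
Apply Lemma~\ref{lem:realize}.
With $K = A \cup A' \cup I$, the two switches have $W_1 = C_0 \cup K$ and $W_2 = C_\tau \cup K$.
Since $\rho(V_1, V_2) \leq c + 1 < k - 2m$, Lemma~\ref{lem:critical} applies with one switch in each group.
Four \emph{p}-values thus give the number of critical sets.

Let $Y$ be critical.
Compare $V_1$ with the $k$-sets $W_1 \cup \{w_j\}$ for $j = 0, 1$, and $V_2$ with the $k$-sets $W_2 \cup \{w_j\}$ for $1 \leq j \leq s$.
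This gives
\begin{equation}\label{eq:tight}
|W_1 \setminus Y| = |W_2 \setminus Y| = m, \qquad v_1, v_2 \in Y, \qquad w_0, \dots, w_s \notin Y.
\end{equation}
Conversely, \eqref{eq:tight} implies $\rho(Y, V_1) = \rho(Y, V_2) = m$.
Under~\eqref{eq:tight}, the inequalities $\rho(Y, U_i) > m$ say exactly that $Y \cap G$ is admissible, that
\begin{equation}\label{eq:ballot}
|Y \cap \{b_1, \dots, b_j\}| \leq |Y \cap \{a_1, \dots, a_j\}| \quad \text{for all } j \leq L,
\end{equation}
and that the same holds for $A'$ and $B'$.

The $k$-sets outside the schedule add no condition.
Indeed, $W_1 \cup \{w_0\}$ is at distance at least $L$ from both ends of the schedule.
By Lemma~\ref{lem:realize}(c), it is at distance at least $L \geq 2m + 2$ from every such $k$-set, while its distance from $Y$ is $m + 1$.

Let $\Psi(\xi, \zeta)$ be the sum of $\xi^{|A \setminus Y|} \zeta^{|Y \cap B|}$ over all $Y \subseteq A \cup B$ satisfying~\eqref{eq:ballot}.
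It is computable in polynomial time by a recursion on $j$ that stores the two counts in~\eqref{eq:ballot}.
Also, $\Psi(0, 0) = 1$.
A $k$-element set satisfying~\eqref{eq:tight} has $m + 1$ elements outside $W_1$, and two of them are $v_1$, $v_2$.
Hence the number of critical sets is the coefficient of $\xi^m \zeta^{m-1}$ in
\[
\Phi(\xi, \zeta)\, \Psi(\xi, \zeta)^2\, (1 + \xi)^\alpha (1 + \zeta)^\beta.
\]

As $\alpha$ and $\beta$ vary, the polynomials $(1 + \xi)^{\alpha - 2m} (1 + \zeta)^\beta$ span all monomials $\xi^i \zeta^j$ with $i \leq m$ and $j \leq m - 1$.
We therefore recover $\Phi\, \Psi^2 (1 + \xi)^{2m}$ modulo $(\xi^{m+1}, \zeta^m)$.
The factor $\Psi^2 (1 + \xi)^{2m}$ has constant term $1$ and can be divided out.
This determines $\Phi$, whose degrees in $\xi$ and $\zeta$ are at most $c \leq m$ and $m - c \leq m - 1$.
\end{proof}

It remains to encode matchings.
A \emph{guarded step} $u \Rightarrow u'$ consists of two steps $u \to g$ and $g \to u'$, where the \emph{guard} $g$ is used nowhere else.
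Let $W$ be the set of elements that stay in place during these two steps, and write $h = |Y \cap C_0|$.

Fix $Y$ outside the guards, subject to the admissibility conditions for all sets $C_i$ without a guard.
Then $|Y \cap W| \leq h$.
If $|Y \cap W| < h$, the guard may be in $Y$ or not, and it contributes the factor $1 + \zeta$ to $\Phi$.
If $|Y \cap W| = h$, then none of $u$, $g$, $u'$ is in $Y$.
So $\Phi(\xi, -1)$ is the sum over only those admissible sets that satisfy $|Y \cap W| = h$ at every guarded step.
Call these sets \emph{tight}.

Let $\Gamma$ be a bipartite graph without isolated vertices.
Its vertices and edges will be elements of $G$.
To a vertex $v$ with incident edges $e_1, \dots, e_r$, assign a block of steps with new auxiliary elements $y_j$, $y'_j$:
\begin{align*}
\text{left vertex:} \quad & y_j \Rightarrow y'_j \ \ (2 \leq j \leq r), && v \to e_1, && y'_j \to e_j \ \ (2 \leq j \leq r); \\
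\text{right vertex:} \quad & e_j \to y_j \ \ (2 \leq j \leq r), && e_1 \to v, && y_j \Rightarrow y'_j \ \ (2 \leq j \leq r).
\end{align*}
Perform all left blocks and then all right blocks.
After each block, insert a guarded step between two further new auxiliary elements.
Let $C_0$ consist of the elements that leave without having entered.
This is a schedule with $|G| = O(|\Gamma|)$.

Every auxiliary element takes part in a guarded step, so a tight set $Y$ contains only vertices and edges.
Moreover, $|Y \cap C_i| = h$ before and after every block.
Hence $Y$ contains exactly one edge at $v$ if $v \in Y$, and no edge at $v$ otherwise.
In other words, $Y$ is a matching together with its endpoints.

Conversely, every such set is tight.
In each block, either no element of $Y$ moves, or one leaves and another enters at the same or a later step.
No guarded step lies between these two moments.

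For a matching with $j$ edges, $|C_0 \setminus Y| = |C_0| - j$ and $|Y \setminus C_0| = 2j$.
Therefore
\[
\Phi(\xi, -1) = \sum_j \mu_j\, \xi^{|C_0| - j},
\]
where $\mu_j$ is the number of matchings of $\Gamma$ with $j$ edges.
By Lemma~\ref{lem:poly}, the perfect matchings can be counted from polynomially many \emph{p}-values with $n = O(|\Gamma|)$.
The theorem follows from~\ref{h:match}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:accuracy}]
Give the points of $Y$ the sign $+1$ and the other points the sign $-1$.
Let $\phi(U)$ be the sum of the signs in $U$.
Then $|Y \sd U| = k - \phi(U)$ and $\phi(S \setminus U) = -\phi(U)$.
So $\AU'_{\leq k-3}$ holds if and only if $|\phi(U)| \geq 3$ for some cut $U$.

Represent the vertices and edges of a simple graph $\Gamma$ by \emph{sites} in the unit square with distinct abscissae.
Place the vertices generically, and then place each edge generically on the segment between its ends.
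The only collinear triples of sites are then the triples $\{u, uv, v\}$.

For a large $B$, take six \emph{outer} points
\[
o_i = (i, B + h_i), \qquad (h_1, \dots, h_6) = (1, -1, 0, 0, 1, 0).
\]
For a small $\eta$, replace each site $p$ with a \emph{pair} of points $p^+$, $p^-$, placed generically within distance $\eta^2$ of $p \pm (0, \eta)$.
The outer points and the pairs form an almost general set $S_0$ with $n = 2|\Gamma| + 6$.
Its only switch has $R = \{o_3, o_6\}$, centre $o_4$ and $W = \{o_1, o_5\}$.

A line that passes near the unit square and near the outer points is almost vertical.
A line that splits two pairs passes within $2\eta$ of both sites, so it is close to the non-vertical line through them.
This gives three properties.
\begin{enumerate}[label=(\roman*)]
\item For all $i, j \geq 0$, the first $i$ outer points and the $j$ leftmost pairs together form a cut.
\item If a line splits both a pair and the set of outer points, then it splits no other pair, and it divides $o_1, \dots, o_6$ into an initial and a final segment.
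\item If a line splits at least three pairs, then it splits exactly the pairs of one triple $\{u, uv, v\}$, and their upper points lie on the same side. Every such triple is split by some line.
\end{enumerate}

Apply Lemma~\ref{lem:switch} with the switch on and with it off.
The possible new cut $W \cup R$ has no effect.
Indeed, if $|\phi(W \cup R)| \geq 3$, then its four points have the same sign, and the cut $W \cup \{o_3\}$ of $S_0$ already has $|\phi| = 3$.
So $\binom{n}{k}$ times the difference of the two \emph{p}-values counts the sets $Y$ such that
\[
|\phi(\{o_1, o_4, o_5\})| = 3, \qquad |\phi(U)| \leq 2 \ \text{ for all cuts $U$ of } S_0.
\]

By symmetry, half of these sets contain $o_1$, $o_4$ and $o_5$.
For them, the cuts $W \cup \{o_3\}$, $W \cup \{o_6\}$ and $\{o_1, \dots, o_5\}$ force the outer signs to be $(+, -, -, +, +, -)$.
The partial sums of these signs are $1, 0, -1, 0, 1, 0$.
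By (i), the sum over the $j$ leftmost pairs lies in $[-1, 1]$.
It is even, so it is zero.
Thus the two points of every pair have opposite signs.

Conversely, take any labelling with these outer signs and with opposite signs in every pair.
It has $|Y| = k$.
A cut of $S_0$ that splits no pair has $|\phi| \leq 2$, because it cannot separate $o_4$ from both $o_3$ and $o_6$.
A cut as in (ii) also has $|\phi| \leq 2$.
For every other cut, the outer points contribute zero.
By (iii), the labelling is counted if and only if no triple $\{u, uv, v\}$ has three upper points of the same sign.

Once the signs at the vertices are chosen, a monochromatic edge leaves one choice for its own pair and a bichromatic edge leaves two.
The total count is therefore $2 \mathcal{Z}(\Gamma)$, and the theorem follows from~\ref{h:ising}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
Given a graph $\Gamma$, take disjoint copies $P_0, \dots, P_m$ and $Q_0, \dots, Q_m$ of its vertex set.
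Join $u \in P_i$ to $v \in Q_j$ if $i = j$ and they are copies of the same vertex, or if $i \neq j$ and they are copies of adjacent vertices.
Let $e$ be the number of edges of this bipartite graph.
Its complete bipartite subgraphs with one vertex in each $P_i$ and each $Q_j$ correspond to the ordered cliques of size $m + 1$ in $\Gamma$.

Put $k = (m + 1)|\Gamma| + (d - 1)e + 2m + 3$.
On the curve
\[
\omega(t) = (t^{-1}, t, t^2, \dots, t^{d-1}),
\]
take the points with $t = -k, \dots, -1$ and $t = 1, \dots, k - (d - 1)e$.
A nonzero affine function has at most $d$ zeros on the curve, so these points are in general position.
Let $U_*$ consist of the $k$ points with $t < 0$.
Identify the vertices of the sets $P_i$ with distinct points of $U_*$, and those of the sets $Q_j$ with distinct points having $t > 0$.

Consider an edge $uv$ with $u = \omega(a)$, $v = \omega(b)$ and $a < 0 < b$.
Since $d \geq 4$, there is an affine function $f_{uv}$ with
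\[
f_{uv}(\omega(t)) = (t - a)^2 (t - b)^2 / t.
\]
It vanishes at $u$ and $v$, is at most $-1/k$ on the rest of $U_*$, and is at least $1/k$ at the other chosen points.
The point $2v - u$ lies on $\{f_{uv} = 0\}$ and has a positive second coordinate.
For every other edge $u'v'$,
\[
f_{u'v'}(2v - u) = 2 f_{u'v'}(v) - f_{u'v'}(u) \geq 1/k.
\]

Complete $v - u$ to a basis of the direction space of $\{f_{uv} = 0\}$ by short vectors $h_1, \dots, h_{d-2}$, and put $h_{d-1} = -(h_1 + \dots + h_{d-2})$.
Then $v$ lies in the relative interior of the simplex with vertices $u$ and $2v - u + h_i$, $1 \leq i \leq d - 1$.
Place $d - 1$ \emph{blockers} generically in $\{f_{uv} = 0\}$, near the points $2v - u + h_i$.
Keep them so close that $v$ stays in the relative interior, and that the second coordinate and all other functions $f_{u'v'}$ are positive on them.
Let $R_{uv}$ consist of $u$ and these blockers.

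Doing this for all edges gives a set $S_0$ of $2k$ points.
Each $R_{uv} \cup \{v\}$ is a switch, with
\[
V_{uv} = (U_* \setminus \{u\}) \cup \{v\}.
\]
The generic placement creates no other dependent set of at most $d + 1$ points, and every blocker lies in only one switch.
So $S_0$ is almost general.
The second coordinate shows that $U_*$ is a $k$-set.
Divide the switches into $(m + 1)^2$ groups according to the classes $P_i$, $Q_j$ joined by their edges.
Any two sets $V_{uv}$ are at distance at most $2 < k - 2m$, so Lemma~\ref{lem:critical} applies.

Let $Y$ be critical, so that $\rho(Y, U_*) \geq m + 1$.
Then $\rho(Y, V_{uv}) \leq m$ holds if and only if $\rho(Y, U_*) = m + 1$, $u \notin Y$ and $v \in Y$.
This happens in every group.
Hence the $m + 1$ points of $U_* \setminus Y$ are vertices $u_i \in P_i$, and the $m + 1$ points of $Y \setminus U_*$ are vertices $v_j \in Q_j$, one from each class.
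Moreover, all pairs $u_i v_j$ are edges.

Conversely, let $Y$ arise in this way from a complete bipartite subgraph.
Then $\rho(Y, V_{u_i v_j}) = m$ for all $i$ and $j$.
Let $U$ be any $k$-set of $S_0$.
If $U$ contains no $v_j$, then $|Y \setminus U| \geq m + 1$.
If $v_j \in U$, then by convexity $U$ meets each of the sets $R_{u_0 v_j}, \dots, R_{u_m v_j}$.
These sets are disjoint from one another and from $Y$, so $|U \setminus Y| \geq m + 1$.
Thus $Y$ is critical.

The ordered cliques of size $m + 1$ are therefore counted from $2^{(m+1)^2}$ \emph{p}-values with $n = O((m+1)^2 |\Gamma|)$.
The theorem follows from~\ref{h:clique}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}, \ref{alg:two}]
We begin with a reduction that works in every dimension.
For $\PU_m$, let $U_1, \dots, U_q$ be all $k$-sets and put $r = 2m$.
For $\PU'_m$, let them be all cuts and put $r = m$.
In both cases $q = O(n^d)$, and the list can be found in polynomial time.
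We must count the $k$-element sets $Y$ with $|Y \sd U_i| \leq r$ for some $i$.
We count separately those for which a given $i$ is the least such index.

Put $E = Y \sd U_i$.
Fix $h_1 = |E \cap U_i|$ and $h_2 = |E \setminus U_i|$, subject to $h_1 + h_2 \leq r$ and $|U_i| - h_1 + h_2 = k$.
The minimality of $i$ means that
\begin{equation}\label{eq:local}
h_1 + h_2 + |D| - 2\, |E \cap D| > r
\end{equation}
for every $D = U_i \sd U_j$ with $j < i$.
This holds automatically when $|D| > 2r$.
Let $\DU$ be the family of the remaining sets $D$.

Let $f$ define the cut $U_i$.
The map $x \mapsto (x, 1) / f(x)$ sends $S$ to a set $S'$ in general position in an affine hyperplane of $\mathbb{R}^{d+1}$.
If $g$ defines $U_j$, then $U_i \sd U_j = \{g / f < 0\}$.
So $\DU$ is a family of cuts of the $d$-dimensional set $S'$, each of size at most $2r$.

Now let $d = 2$.
For each $D \in \DU$, choose a vector $\theta_D$ such that $\langle \theta_D, \cdot \rangle$ orders $S'$ strictly and $D$ is an initial segment of this order.
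Choose these vectors pairwise non-parallel.
For a point $x$, let $K_x$ be the convex cone generated by the vectors $\theta_D$ with $x \in D$.
Put $X_D = \{x : \theta_D \in K_x\}$, so that $D \subseteq X_D$.

If $x \in X_D$, then $\theta_D$ is a nonnegative combination of two vectors $\theta_{D'}$, $\theta_{D''}$ with $x \in D' \cap D''$.
Any point that precedes $x$ in the order of $\theta_D$ also precedes it in one of these two orders, and so lies in $D' \cup D''$.
Thus $x$ is among the first $4r$ points in the order of $\theta_D$, and $|X_D| \leq 4r$.

Sort $\DU$ by the angle of $\theta_D$.
By convexity of $K_x$, the sets $X_D$ that contain a given point form a cyclic interval.
Add the first of the sets $X_D$ to all the others.
They now have at most $8r$ elements each, and every point belongs to consecutive sets only.

Process these sets in order.
For each possible value of $E \cap X_D$, and for each possible number of elements of $E$ chosen so far inside and outside $U_i$, store the number of partial choices of $E$.
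Discard the states that violate~\eqref{eq:local} for the current $D$.
A point that leaves the current set never returns, so it may be forgotten.
Points that lie in no $X_D$ contribute binomial coefficients at the end.
The total time is $2^{O(r)} n^{O(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}, \ref{alg:three}]
We use the same reduction, with $S' \subset \mathbb{R}^3$ and $r$ fixed.
We may assume $n > 8r$.
Join two points if they lie in a common set $D \in \DU$, and call the resulting graph $\Gamma$.
We claim that these graphs have bounded expansion.

For $N \subseteq S'$, let $\Gamma_N$ be the graph whose edges are the two-element sets of the form $D \cap N$.
We first show that $\Gamma_N$ is planar.
Write each $D$ as the intersection of $S'$ with a closed half-space $H_D$.
Any four of the open complements share a point of $S'$.
By Helly's theorem, some point $o$ lies outside all $H_D$, and we can choose it not coplanar with any three points of $S'$.

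Project the edges of $\Gamma_N$ from $o$ onto a sphere centred at $o$.
Suppose that two disjoint edges cross.
Then a ray from $o$ meets the segment of one edge $D \cap N$ and, no earlier, the segment of the other.
Since $o \notin H_D$, the second intersection point also lies in $H_D$.
So $H_D$ contains an end of the second edge, which is impossible.
This proves planarity.

Suppose that $\Gamma$ contains a subdivision of a graph $H$ whose paths have at most $s$ edges.
By taking shortcuts, we may assume that each path is induced.
For every edge of $\Gamma$, fix a set $D$ containing it.
This set is a clique, so it meets an induced path through that edge in the two ends of the edge only.

Include each point in $N$ independently with probability $1/2$.
The sets fixed along one path contain at most $2rs$ points.
With probability at least $2^{-2rs}$, the included points among them are exactly the vertices of the path, and then the path lies in $\Gamma_N$.
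By planarity, at most $3|V(H)|$ of the paths lie in $\Gamma_N$.
Taking expectations gives $|E(H)| \leq 3 \cdot 2^{2rs} |V(H)|$, which proves the claim.

Form a relational structure on $S'$ with a unary relation for $U_i$.
For each $1 \leq a \leq 2r$, add an $a$-ary relation that lists the sets $D \in \DU$ of size $a$.
Its Gaifman graph is $\Gamma$.
Represent $E$ by $h_1$ distinct elements of $U_i$ and $h_2$ distinct elements outside it.
Condition~\eqref{eq:local} is then a first-order formula that depends only on $r$, $h_1$ and $h_2$.
By~\cite{Kazana}, its solutions can be counted in linear time, and we divide their number by $h_1!\, h_2!$.
Summing over $i$, $h_1$ and $h_2$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:approx}]
We recall the estimator of~\cite{Karp} in the notation above.
Let $\mathcal{B}_i$ be the family of $k$-element sets $Y$ with $|Y \sd U_i| \leq r$.
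Its size is a sum of products of binomial coefficients, and it is easy to sample from.
Choose a pair $(i, Y)$ with $Y \in \mathcal{B}_i$ uniformly, and let $\nu$ be the reciprocal of the number of families that contain $Y$.
Then $|\bigcup_i \mathcal{B}_i| = \mathbf{E}\nu \cdot \sum_i |\mathcal{B}_i|$.
Since $1/q \leq \nu \leq 1$, the variance of $\nu$ is at most $\mathbf{E}\nu \leq q\, (\mathbf{E}\nu)^2$.
By Chebyshev's inequality, $\lceil 3 q \varepsilon^{-2} \rceil$ samples suffice.

Both \emph{p}-values are integer multiples of $1 / \binom{n}{k}$, so an estimate with additive error $\varepsilon = 2^{-n-2}$ determines them exactly.
A running time $(1/\varepsilon)^{o(1)} n^{O(1)}$ would then be $2^{o(n)}$, contrary to Theorems~\ref{thm:plane} and~\ref{thm:accuracy}.
\end{proof}

\end{document}
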